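\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\newcommand{\msg}[1]{\medskip\par\noindent\textbf{#1}\par\smallskip\noindent}

\title{Parity Matters: Separation Thresholds for\\ Higher-Order Probing with Branch-Specific Probes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher-order probing describes a weight matrix $X\in\R^{m\times n}$ by applying $X$, $X^\top X$, $XX^\top X,\dots$ to $r$ probe vectors. Prior work determines which orders can separate two matrices that all lower orders confuse, provided every order uses the same probes. Probing architectures, however, give each branch its own probes. We show that this changes the answer and makes it depend on the parity of the order. For odd orders we give a necessary and sufficient condition for separation on a set of probes of positive measure. On an $n\times n$ layer with $r\le n/2$, odd orders keep separating up to order about $n^2/r$, against $2(n-r)+1$ for a shared probe. Even orders stop at $\Theta(n/r)$. Learning the probes cannot remove the quadratic growth: for $r\le n/8$, every choice of probes needs $\Omega(n^2/(r\log n))$ orders to separate all square matrices. Adding transposed views lowers this to $\Theta(n/r)$. We also sharpen the shared-probe theorem by showing that the largest separation margin at a feasible order $k$ is exactly $2^{2-k}$.
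\end{abstract}

\section{Introduction}
\label{sec:intro}

Probing methods in weight-space learning represent a layer by its action on a small set of vectors \citep{probex}. Any attribute they predict must be a function of these responses, so a basic question is which weight matrices the responses can tell apart.

MVProbe \citep{mvprobe} showed that a Gram response can separate matrices with equal first-order responses. \citet{dsprobe} settled the corresponding question at every order: some pair is first separated at order $k$ exactly when $n-r\ge\lfloor k/2\rfloor$ and $m\ge\lceil k/2\rceil$. Both theorems apply one probe matrix at all orders. Both architectures learn a different probe matrix for each branch, and neither theorem covers that case.

We determine the separation thresholds for such \emph{branch-specific probes}. Two mechanisms govern them. A reflection of the output space preserves the Gram matrix, and with a suitable spectrum it stays hidden from quadratically many probes. A change of the Gram matrix cannot stay hidden for long, because the differences between powers of two Gram matrices have strongly overlapping ranges.

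We make four contributions:
\begin{itemize}
\item We characterize exactly, for all $m$, $n$ and $r<n$, the odd orders that separate new pairs on a set of probes of positive measure (Theorem~\ref{thm:odd}). For $r\le n/2$ and $m,n\ge8$, this gives the maximum first-separation order in closed form (Corollary~\ref{cor:max}).
\item We show that even orders stop separating at order $\Theta(n/r)$, since $O(n)$ generic probe vectors spread over the even orders determine every Gram matrix (Theorem~\ref{thm:even}).
\item We prove a lower bound, tight up to a logarithm, for \emph{every} choice of probes, and show that transposed views avoid it (Theorem~\ref{thm:sides}).
\item We replace the yes-or-no conclusion of the shared-probe theorem by the exact size of the separation (Theorem~\ref{thm:margin}).
\end{itemize}

\section{Related Work}
\label{sec:related}

\subsection{Probing in Weight-Space Learning}
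ProbeGen \citep{probegen} learns probes for a whole network, and ProbeX \citep{probex} probes a single layer. MVProbe \citep{mvprobe} adds transposed and Gram views. DSProbe \citep{dsprobe} subtracts a reference from each view, and its separation theorem is the result we extend. \citet{finite} prove that finitely many input probes identify an analytic network from its outputs or hidden activations. Their measurements are forward evaluations, whereas ours are alternating products of one layer and its transpose.

\subsection{Injectivity from Generic Measurements}
Proving injectivity by a dimension count is standard in phase retrieval \citep{bce} and underlies the finite witness theorem \citep{dym,amir}. Our Lemma~\ref{lem:count} is an instance of that technique. Charging one equation per probe against the $2mn$ parameters of a pair shows that $O(mn/r)$ orders suffice. It does not give the exact threshold, a lower bound, or a linear bound for the Gram matrix.

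\subsection{Matrix Recovery from Products and Powers}
\citet{structured} recover structured matrices from matrix--vector products, and \citet{transposefree} study what is lost without access to the transpose. Dynamical sampling recovers spectral information from samples of the powers of an operator \citep{dynamical}. In our setting each probe is observed at a single power, with no intermediate iterates. Our constructions separate scales so that one term of each equation dominates, as in Viro's method for real polynomial systems \citep{sturmfels}. The margin computation uses the classical link between Chebyshev polynomials and Jacobi matrices \citep{golub}.

\section{Background}
\label{sec:background}

\subsection{Higher-Order Responses}
Fix integers $m\ge1$ and $1\le r<n$, and put $d=\min\{m,n\}$. For $X\in\R^{m\times n}$ and $U\in\R^{n\times r}$, the responses of even and odd order are
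\begin{equation}
\Phi_{2q}(X;U)=(X^\top X)^qU,
\qquad
\Phi_{2q+1}(X;U)=X(X^\top X)^qU .
\end{equation}
Let $U_j\in\R^{n\times r}$ be the probe matrix of order $j$. Two matrices $X,X'$ \emph{agree through order $K$} if $\Phi_j(X;U_j)=\Phi_j(X';U_j)$ for $1\le j\le K$. Order $k$ is \emph{separating} if some pair agrees through order $k-1$ but not through order $k$. The first $K$ orders are \emph{injective} if no two distinct matrices agree through order $K$. Subtracting the responses of a fixed reference, as DSProbe does, affects none of these notions.

\subsection{Separation with a Shared Probe}
\begin{theorem}[{Shared-Probe Separation; \citealp[Theorem~2]{dsprobe}}]
\label{thm:shared}
Let $k\ge2$ and $U_1=\dots=U_k=U$, where $U$ has rank $r$. Order $k$ is separating if and only if
\begin{equation}
n-r\ge\lfloor k/2\rfloor
\qquad\text{and}\qquad
m\ge\lceil k/2\rceil .
\label{eq:shared}
\end{equation}
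\end{theorem}
The last separating order is therefore $\min\{2m,\,2(n-r)+1\}$.

\subsection{Branch-Specific Probes}
Let the probe matrices have independent standard Gaussian entries, and define
\[
\pi_k=\Pr[\text{order $k$ is separating}].
\]
The event is semialgebraic. Hence $\pi_k>0$ means that order $k$ is separating on a nonempty open set of probes, and $\pi_k=1$ means that it is separating for Lebesgue-almost all probes. Only the probes are random. An almost sure injectivity statement holds for all pairs of weight matrices at once.

\section{Motivation}
\label{sec:motivation}

\msg{Does the shared-probe threshold survive when branches have their own probes?}
The necessity proof of Theorem~\ref{thm:shared} follows nested Krylov spaces that must grow until a pair is separated. Branch-specific probes produce no such nested spaces. Suppose that $X'$ is $X$ followed by a reflection of $\R^m$. The two matrices have the same Gram matrix $G$, so no even order separates them. Order $2q+1$ misses the reflection when $U_{2q+1}$ is orthogonal to the single vector $G^qp$, where $p$ spans the row space of $X-X'$. This costs only $r$ equations per odd order, while $(G,p)$ has $\Theta(nd)$ parameters. The difficulty is to decide when the equations have a real solution with $G$ positive semidefinite, and to show that no other kind of pair hides for longer.

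\msg{Why should even orders behave differently?}
A pair of Gram matrices also has $\Theta(nd)$ parameters, and all the differences $G^q-G'^q$ can have low rank. A direct count therefore leaves room for a quadratic threshold. We exclude this by showing that the range of $G^q-G'^q$ shares, on average, at least half of its dimension with the ranges of the earlier differences. Many probes must then be orthogonal to large parts of a single subspace, which leaves far fewer parameters to work with.

\section{Main Results}
\label{sec:results}

\subsection{Odd Orders}
Define
\begin{equation}
D=dn-\frac{d(d-3)}{2}-2,
\qquad
N(s)=
\begin{cases}
s(n-1)-\binom{s-2}{2}, & 1\le s\le d,\\[1mm]
D, & s>d,
\end{cases}
\end{equation}
where the binomial coefficient is read as $0$ for $s\le3$. We will see that $N(s)$ is the dimension of the set of tuples of lines spanned by $p,Gp,\dots,G^{s-1}p$.

\begin{theorem}[Exact Threshold for Odd Orders]
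\label{thm:odd}
Let $k=2s+1$ with $s\ge1$.
\begin{enumerate}[label=(\alph*)]
\item $\pi_k>0$ if and only if $rs\le N(s)$. When $r\le n/2$, this is equivalent to $rs\le D$.
\item If $rs>N(s)$, the first $k-1$ orders are almost surely injective.
\item If $s\le L:=\sum_{i=1}^{d}\lfloor (n-i)/r\rfloor$, then $\pi_k=1$.
\end{enumerate}
\end{theorem}

Positive probability cannot be replaced by probability one in (a), as Appendix~\ref{app:special} shows.

\subsection{Even Orders}
\begin{theorem}[Linear Threshold for Even Orders]
\label{thm:even}
Let $k\ge2$ be even.
\begin{enumerate}[label=(\alph*)]
\item If $r(k-1)<n$, then $\pi_k=1$.
\item If $rk\ge 8n+2d$, or if $r\ge n/2$ and $k\ge6$, then $\pi_k=0$. In both cases the even orders below $k$ almost surely determine $X^\top X$ for every $X$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Last Separating Order]
\label{cor:max}
If $d\ge8$ and $r\le n/2$, the largest $k$ with $\pi_k>0$ is
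\[
k_{\max}=2\lfloor D/r\rfloor+1 .
\]
Every odd $k\ge3$ with $k-1\le\bigl(1-\frac{2(r+1)}{n}\bigr)\frac{2D}{r}$ has $\pi_k=1$.
\end{corollary}

For a square layer $2D=n^2+3n-4$. When $r=o(n)$, the last separating order is thus $(1+o(1))n^2/r$ for almost all probes. Appendix~\ref{app:main} proves these three statements.

\subsection{Learned Probes and Transposed Views}
Trained probes need not be generic. The next theorem shows that special probes gain at most a logarithmic factor, while transposed views gain much more (Appendix~\ref{app:sides}).

\begin{theorem}[One-Sided and Two-Sided Probing]
\label{thm:sides}
Let $s\ge1$.
\begin{enumerate}[label=(\alph*)]
\item If $r\le n/8$ and $rs\le nd/(40\ln 2d)$, then for every choice of $U_1,\dots,U_{2s}$ the first $2s$ orders fail to be injective.
\item Suppose that order $j$ also records $\Phi_j(X^\top;V_j)$, with independent Gaussian $V_j\in\R^{m\times r}$. If $rs\ge\max\{m,n\}$ and $r(s+1)\ge5d$, the first $2s$ orders are almost surely injective. If $2rs<d$, no choice of the $U_j$ and $V_j$ makes them injective.
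\end{enumerate}
\end{theorem}

Table~\ref{tab:numbers} evaluates the thresholds at two layer shapes used by \citet{dsprobe}.

\begin{table}[t]
\caption{Thresholds for $r=128$ probes per branch. The first row is from Theorem~\ref{thm:shared}. The other rows concern branch-specific probes.}
\label{tab:numbers}
\centering
\begin{tabular}{lcc}
\toprule
\textbf{Layer shape $m\times n$} & $768\times768$ & $1024\times256$\\
\midrule
Last separating order with a shared probe & $1281$ & $257$\\
\midrule
Last order with $\pi_k>0$ & $4625$ & $517$\\
Odd orders guaranteed to have $\pi_k=1$ & $k\le3841$ & $k\le257$\\
Even orders guaranteed to have $\pi_k=0$ & $k\ge60$ & $k\ge6$\\
Orders sufficient for injectivity with transposed views & $58$ & $18$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Margin of a Shared Probe}
Theorem~\ref{thm:shared} does not say how far apart the separated responses can be. This also has an exact answer (Appendix~\ref{app:margin}). Here $\|\cdot\|$ is the spectral norm.

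\begin{theorem}[Exact Separation Margin]
\label{thm:margin}
Let $k\ge2$ and $U_1=\dots=U_k=U$, where $U$ has orthonormal columns. Among pairs with $\|X\|,\|X'\|\le1$ that agree through order $k-1$,
\[
\max\|\Phi_k(X;U)-\Phi_k(X';U)\|=
\begin{cases}
2^{2-k}, & \text{if \eqref{eq:shared} holds},\\
0, & \text{otherwise}.
\end{cases}
\]
\end{theorem}

\section{Discussion}
\label{sec:discussion}

What a higher-order branch adds depends on whether it brings new probes. With a shared probe, the margin it adds halves with each order. With its own probes, an even order has nothing left to add after $O(n/r)$ orders. From then on the only remaining ambiguity is an orthogonal transformation of the output space. Input-side probes remove this ambiguity slowly, however they are chosen, and output-side probes remove it quickly. This gives a worst-case reason for the transposed views of MVProbe: for comparable $m$ and $n$, they save a factor $\Omega(n/\log n)$ in the number of branches needed for injectivity.

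\section{Conclusion}
\label{sec:conclusion}

We extended the higher-order separation theorem to branch-specific probes. Odd orders obey an exact threshold that is quadratic in the layer width, while even orders and two-sided probing have linear thresholds.

Some questions stay open. The even threshold is determined only up to a factor of ten, we do not know whether the logarithm in Theorem~\ref{thm:sides}(a) is necessary, and the last order with $\pi_k=1$ is located only asymptotically. Our results concern exact responses of worst-case matrices, and the hidden reflections we construct can have very widely spread singular values. The injectivity thresholds also lie beyond practical budgets, since one first-order branch with $n$ probes already reads the whole layer. We make no claim about prediction accuracy.

\appendix

\section{Proof of the Branch-Specific Separation Theorems}
\label{app:main}

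This appendix proves Theorems~\ref{thm:odd} and~\ref{thm:even} and Corollary~\ref{cor:max}. We first reduce pairs with equal Gram matrices to a problem about lines and compute its dimension. Sufficiency then follows by constructing hidden reflections. For necessity we also have to exclude pairs with different Gram matrices.

\subsection{Preliminaries}

We use three standard facts about semialgebraic sets \citep{bcr}. A semialgebraic map does not increase dimension. The dimension of its domain is at most that of its image plus the largest dimension of a fiber. A semialgebraic set of less than full dimension has measure zero.

The symmetric $n\times n$ matrices of rank $\rho$ have dimension $n\rho-\rho(\rho-1)/2$. A \emph{$\rho$-frame} is a tuple of $\rho$ orthonormal vectors, and the $\rho$-frames in $\R^n$ have dimension $n\rho-\rho(\rho+1)/2$. We identify subspaces with their orthogonal projectors. We write $W\perp U$ when $W$ is orthogonal to every column of $U$.

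\begin{lemma}[Dimension count]
\label{lem:count}
Let $J$ be a finite set of orders. Let $\mathcal S$ be a semialgebraic set of tuples $(W_j)_{j\in J}$ of subspaces of $\R^n$ with fixed dimensions $w_j$. If $\dim\mathcal S<r\sum_jw_j$, then almost surely no tuple in $\mathcal S$ has $W_j\perp U_j$ for all $j\in J$.
\end{lemma}

\begin{proof}
For a fixed tuple, the probes orthogonal to it form a linear space of codimension $r\sum_jw_j$. The set of pairs consisting of a tuple and probes orthogonal to it therefore has dimension below $nr|J|$. So does its projection to the probes.
\end{proof}

Call $(G,p)$ \emph{admissible} if $G\in\R^{n\times n}$ is positive semidefinite of rank at most $d$ and $0\ne p\in\range G$. Then $p_q:=G^qp$ is nonzero for all $q\ge0$. The equations we study are
\begin{equation}
U_{2q+1}^\top p_q=0,\qquad 0\le q<s .
\label{eq:hide}
\end{equation}

\begin{lemma}[Hidden reflections]
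\label{lem:reflect}
There exist distinct $X,X'$ with $X^\top X=X'^\top X'$ that agree through order $2s$ if and only if \eqref{eq:hide} has an admissible solution. Moreover, $\pi_{2s+1}$ is at least the probability that such a solution exists.
\end{lemma}

\begin{proof}
Given such a pair with Gram matrix $G$, let $p^\top$ be a nonzero row of $X-X'$. Both row spaces equal $\range G$, so $(G,p)$ is admissible. The equations $(X-X')G^qU_{2q+1}=0$ give \eqref{eq:hide}.

Conversely, let $(G,p)$ be an admissible solution. Since $G$ has rank at most $m$, there is $X\in\R^{m\times n}$ with $X^\top X=G$. Choose $y$ with $X^\top y=p$ and put $X'=(I-2yy^\top/\|y\|^2)X$. Then $X'^\top X'=G$ and
\[
(X-X')G^q=\frac{2}{\|y\|^2}\,y\,p_q^\top\ne0 .
\]
So $X\ne X'$, and they agree through order $2s$. They are separated at order $2s+1$ unless $U_{2s+1}^\top p_s=0$. With the earlier probes and the solution fixed, this excludes a null set of matrices $U_{2s+1}$. Fubini's theorem gives the last claim.
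\end{proof}

We build admissible pairs from a frame $z=(z_1,\dots,z_\nu)$ with $1\le\nu\le d$ and positive numbers $c_i,\lambda_i$:
\begin{equation}
G=\sum_{i=1}^\nu\lambda_iz_iz_i^\top,
\qquad
p=\sum_{i=1}^\nu c_iz_i,
\qquad
p_q=\sum_{i=1}^\nu c_i\lambda_i^qz_i .
\label{eq:param}
\end{equation}

\begin{lemma}[Separation of scales]
\label{lem:scales}
Let $-\infty=x_0<x_1<\dots<x_{\nu-1}<x_\nu=\infty$. Put $\lambda_i=T^i$ and $\gamma_i=T^{-(x_1+\dots+x_{i-1})}$. If $x_{i-1}<x<x_i$ and $l\ne i$, then $\gamma_l\lambda_l^x/(\gamma_i\lambda_i^x)\to0$ as $T\to\infty$.
\end{lemma}

\begin{proof}
The ratio of term $l+1$ to term $l$ is $T^{x-x_l}$. It tends to $\infty$ for $l<i$ and to $0$ for $l\ge i$.
\end{proof}

For a finite set $J$ of nonnegative integers, let $\psi_J$ send the parameters $(z,c,\lambda)$ of \eqref{eq:param}, with $\nu=d$, to the tuple of lines $(\spn p_q)_{q\in J}$.

\begin{lemma}[Dimension of Krylov lines]
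\label{lem:lines}
Let $t\ge1$.
\begin{enumerate}[label=(\roman*)]
\item As $(G,p)$ ranges over admissible pairs, the tuples $(\spn p_q)_{0\le q<t}$ form a set of dimension at most $N(t)$.
\item For every $J$ with $|J|=t$, the differential of $\psi_J$ has rank at least $N(t)$ on a dense open set.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t=1$ both claims say that the lines in $\R^n$ form one orbit of the orthogonal group, of dimension $n-1$. Assume $t\ge2$ and put $e=\min\{t,d\}$. Expanding the definition gives
\begin{equation}
N(t)=ne-\frac{e(e+1)}2+
\begin{cases}
2t-3,& t\le d,\\
2d-2,& t>d .
\end{cases}
\label{eq:split}
\end{equation}

(i) The admissible pairs with $G$ of rank $\rho$ have dimension $n\rho-\rho(\rho-1)/2+\rho$. This increases with $\rho\le d$ and equals $D+2$ at $\rho=d$. The lines do not change when $G$ and $p$ are separately rescaled, which gives the bound $D$.

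For $t\le d$, rescale so that $\|p_0\|=\|p_1\|=1$. The matrix $\Gamma=(p_a^\top p_b)_{0\le a,b<t}$ has entries that depend only on $a+b$, so it has at most $2t-3$ free parameters. We can write $[p_0,\dots,p_{t-1}]=Q\Gamma^{1/2}$, where the columns of $Q$ form a $t$-frame. Now \eqref{eq:split} gives the bound.

(ii) Passing to a subset of $J$, we may assume $t\le d+1$. Write $J=\{a_1<\dots<a_t\}$. When the $\lambda_i$ are distinct, the matrix $(\lambda_i^{a_j})$ has rank $e$ by Descartes' rule of signs. The vectors $p_a$, $a\in J$, then span a space of dimension $e$. The stabilizer of their lines in $O(n)$ contains $O(n-e)$ with finite index. Rotating the frame therefore moves the tuple of lines along an orbit of dimension $ne-e(e+1)/2$.

It remains to find $2t-3$ rotation-invariant functions of the lines, or $2d-2$ if $t=d+1$, whose differentials in $(c,\lambda)$ are independent. These differentials vanish along the orbit, so their number adds to the rank.

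Put $\mu(x)=\sum_ic_i^2\lambda_i^x$, so that $p_a^\top p_b=\mu(a+b)>0$. For a function $f$ define
\[
H_{a,b}[f]=f(2a)+f(2b)-2f(a+b).
\]
The quantity $h_{a,b}=H_{a,b}[\log\mu]$ is $-\log\cos^2$ of the angle between $p_a$ and $p_b$, so it is an invariant of the two lines. For $1\le i<e$, let group $i$ consist of $h_{a_i,a_{i+1}}$ and, if $i+2\le t$, of $h_{a_i,a_{i+2}}$. Together the groups contain the required number of functions.

If $\log c_i^2$ and $\log\lambda_i$ change at rates $\xi_i$ and $\eta_i$, then $h_{a,b}$ changes at rate $H_{a,b}[f]$, where
\[
f(x)=\sum_{i=1}^d\frac{c_i^2\lambda_i^x}{\mu(x)}\,(\xi_i+\eta_ix).
\]
Apply Lemma~\ref{lem:scales} with $c_i^2=\gamma_i$. Take $x_i=2a_{i+1}-\frac12$ for $1\le i<e$, and take any further breakpoints larger than $2a_t$. As $T\to\infty$, the Jacobian converges to the one obtained by setting $f(x)=\xi_i+\eta_ix$ on $(x_{i-1},x_i)$.

In this limit we may choose $f=\varphi\cdot\mathbf 1_{x>x_i}$ for any $1\le i<e$ and any affine $\varphi$. The groups after group $i$ do not change, because they evaluate $f$ only to the right of $x_i$ and $H_{a,b}$ annihilates affine functions. In group $i$, the inequality $a_i+a_{i+1}<x_i$ gives
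\[
H_{a_i,a_{i+1}}[f]=\varphi(2a_{i+1}).
\]
If the group has a second member, then
\[
H_{a_i,a_{i+2}}[f]=
\begin{cases}
\varphi(2a_{i+2}),& a_i+a_{i+2}<x_i,\\
-\varphi(2a_i),& a_i+a_{i+2}>x_i .
\end{cases}
\]
The values of an affine function at two distinct points can be chosen freely. The limiting Jacobian is thus block triangular with surjective diagonal blocks, and it has full row rank. Some maximal minor is therefore nonzero for large $T$. This minor is analytic on the connected set of positive $(c,\lambda)$, so it is nonzero on a dense open set.
\end{proof}

The last tool keeps the eigenvectors orthogonal when linear constraints are perturbed. For subspaces $\cU_0,\dots,\cU_{s-1}$, define the \emph{constraint space}
\begin{equation}
Y(c,\lambda)=\spn\{g(q,u):0\le q<s,\ u\in\cU_q\},
\qquad
g(q,u)=(c_1\lambda_1^qu,\dots,c_\nu\lambda_\nu^qu).
\label{eq:Y}
\end{equation}
We have $\langle g(q,u),z\rangle=u^\top p_q$. So if $\cU_q=\range U_{2q+1}$, any frame orthogonal to $Y(c,\lambda)$ gives an admissible solution of \eqref{eq:hide}.

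\begin{lemma}[Stable frames]
\label{lem:stable}
Let $S_1,\dots,S_\nu$ be subspaces of a Euclidean space $\cH$. Suppose that a frame $z$ in $\cH$ satisfies
\[
z_i\perp S_i,
\qquad
S_i\cap\spn\{z_1,\dots,z_{i-1}\}=\{0\},
\qquad 1\le i\le\nu .
\]
Then every subspace of $\cH^\nu$ that has the same dimension as $S_1\oplus\dots\oplus S_\nu$ and is sufficiently close to it is orthogonal to some frame.
\end{lemma}

\begin{proof}
Bases of the $S_i$ give a basis $(g_l)$ of the direct sum. Consider the equations $\langle g_l,z\rangle=0$ together with $z_i^\top z_j=\delta_{ij}$ for $j\le i$. Group them by the last vector $z_i$ they involve. The Jacobian in $z$ is then block triangular. The rows of its $i$th diagonal block are the basis of $S_i$, the vectors $z_1,\dots,z_{i-1}$, and $2z_i$, and these are independent by hypothesis. By the implicit function theorem, the system remains solvable when the $g_l$ are perturbed slightly. Every nearby subspace has such a perturbed basis.
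\end{proof}

\subsection{Sufficiency}
\label{app:sufficiency}

Steps 1--3 assume $rs\le N(s)$ and show that $\pi_{2s+1}>0$.

\paragraph{Step 1: Pass to subsets of the orders.}
Put $F(t)=t(n-1)-\binom{t-2}{2}$. The ratio $F(t)/t$ is nonincreasing for $t\ge1$, and $F(d+1)=D+n-d\ge D$. Hence $N(t)/t$ is nonincreasing, and $rt\le N(t)$ for all $1\le t\le s$.

By Lemma~\ref{lem:lines}(ii), there is one parameter point $\theta_0=(z,c,\lambda)$ at which $\psi_J$ has rank at least $r|J|$ for every nonempty $J\subseteq\{0,\dots,s-1\}$.

\paragraph{Step 2: Choose the probes.}
Let $\Omega_q$ be the space of differentials at $\theta_0$ of the functions $\theta\mapsto u^\top p_q(\theta)$, where $u\perp p_q(\theta_0)$. A tangent vector is annihilated by $\Omega_q$ exactly when it leaves the line $\spn p_q$ fixed to first order. Therefore $\dim\sum_{q\in J}\Omega_q$ is the rank of $\psi_J$ at $\theta_0$, which is at least $r|J|$.

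Rado's theorem \citep{rado} states that one can choose linearly independent vectors, one from each member of a finite family of subspaces, if every $j$ members span a space of dimension at least $j$. Apply it to $r$ copies of each $\Omega_q$. We obtain matrices $U_{2q+1}$ for which the map
\[
\theta\mapsto\bigl(U_{2q+1}^\top p_q(\theta)\bigr)_{0\le q<s}\in\R^{rs}
\]
vanishes at $\theta_0$ and has a surjective differential there.

\paragraph{Step 3: Perturb the probes.}
By the implicit function theorem, \eqref{eq:hide} has an admissible solution for all probes near those of Step 2. Lemma~\ref{lem:reflect} gives $\pi_{2s+1}>0$.

\paragraph{Step 4: Almost sure separation at odd orders.}
Now assume $s\le L$. Split $\{0,\dots,s-1\}$ into consecutive nonempty intervals $I_1,\dots,I_\nu$ with $\nu\le d$ and $r|I_i|\le n-i$. Let $S_i$ be the span of the columns of the matrices $U_{2q+1}$ with $q\in I_i$.

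For $i=1,\dots,\nu$, choose a unit vector $z_i$ orthogonal to $S_i$ and to $z_1,\dots,z_{i-1}$. There are at most $n-1$ conditions, so this is possible, and we make the choice a measurable function of the probes in $I_1,\dots,I_i$. The $r|I_i|$ Gaussian columns in $I_i$ are then stochastically independent of $z_1,\dots,z_{i-1}$. Almost surely these columns and vectors together are linearly independent, so the hypothesis of Lemma~\ref{lem:stable} holds.

Apply Lemma~\ref{lem:scales} with $c_i=\gamma_i$ and $x_i=\max I_i+\frac12$ for $1\le i<\nu$. For $q\in I_i$, the vector $g(q,u)/(c_i\lambda_i^q)$ converges to the vector with $u$ in position $i$ and zeros elsewhere. As $u$ runs over the probe columns, these limits form a basis of $S_1\oplus\dots\oplus S_\nu$. So $Y(c,\lambda)$ converges to this direct sum. For large $T$, Lemma~\ref{lem:stable} gives a solution of \eqref{eq:hide}, and Lemma~\ref{lem:reflect} proves Theorem~\ref{thm:odd}(c).

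\paragraph{Step 5: Almost sure separation at even orders.}
If $r(k-1)<n$, choose $p\ne0$ orthogonal to $U_1,\dots,U_{k-1}$ and any $y\ne0$. The matrices $yp^\top$ and $0$ agree through order $k-1$. Almost surely $U_k^\top p\ne0$, and then order $k$ separates them. This proves Theorem~\ref{thm:even}(a).

\subsection{Necessity}
\label{app:necessity}

We start with the even orders, since the argument for odd orders uses them.

\begin{lemma}[Overlap of ranges]
\label{lem:overlap}
Let $A,B$ be symmetric, and put $E_j=A^j-B^j$ and $R_j=\range E_j$. If $i,j\ge1$ and $q=i+j$, then
\[
\dim(R_i\cap R_q)+\dim(R_j\cap R_q)\ge\dim R_q .
\]
\end{lemma}

\begin{proof}
For $a\in\ker E_i$ and $b\in\ker E_j$,
\[
a^\top E_qb=(A^ia)^\top(A^jb)-(B^ia)^\top(B^jb)=0 .
\]
Hence $E_q(\ker E_j)\subseteq R_i\cap R_q$. The space $E_q(\ker E_j)$ has dimension
\begin{align*}
\dim\ker E_j-\dim(\ker E_j\cap\ker E_q)
&=\dim(R_j+R_q)-\dim R_j\\
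&=\dim R_q-\dim(R_j\cap R_q).\qedhere
\end{align*}
\end{proof}

The next lemma does not need the assumption $r<n$.

\begin{lemma}[Identification of the Gram matrix]
\label{lem:gram}
Let $q\ge1$. Suppose that $r(q+1)\ge4n+d$, or that $r\ge n/2$ and $q\ge2$. Almost surely, any two positive semidefinite matrices $A,B$ of rank at most $d$ with $A^jU_{2j}=B^jU_{2j}$ for $1\le j\le q$ are equal.
\end{lemma}

\begin{proof}
Suppose $A\ne B$. Positive semidefinite roots are unique, so $R_j\ne\{0\}$ for all $j\ge1$. The hypothesis says that $R_j\perp U_{2j}$ for $j\le q$. Almost surely, any $n$ probe columns span $\R^n$.

If $r\ge n/2$ and $q\ge2$, then $R_1\cap R_2$ is orthogonal to both $U_2$ and $U_4$, so it is zero. Lemma~\ref{lem:overlap} with $i=j=1$ gives $R_2=\{0\}$, a contradiction.

Now let $r(q+1)\ge4n+d$. Put $\rho=\dim R_q$, $W_j=R_j\cap R_q$ and $w_j=\dim W_j$. Sum Lemma~\ref{lem:overlap} over $j=1,\dots,q-1$ and add $w_q=\rho$ to obtain
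\begin{equation}
\sum_{j=1}^qw_j\ge\frac{(q+1)\rho}{2}.
\label{eq:overlap}
\end{equation}
If $\rho=1$, the line $R_q$ is orthogonal to at least $r(q+1)/2\ge n$ probe columns, which is impossible.

Fix $\rho\ge2$ and dimensions $w_j$ satisfying \eqref{eq:overlap}. There are finitely many choices. Write $A^q=Q\Lambda Q^\top$, where $Q$ is orthogonal and $\Lambda$ is diagonal and vanishes beyond its first $d$ entries. Put $E=Q^\top E_qQ$. Then
\[
W_j=Q\Bigl(\range\bigl(\Lambda^{j/q}-(\Lambda-E)^{j/q}\bigr)\cap\range E\Bigr).
\]
Thus $(W_1,\dots,W_q)$ is a semialgebraic function of $\Lambda$, of the rank-$\rho$ symmetric matrix $E$, and of the restriction of $Q$ to $\range E$. It does not depend on the rest of $Q$. For fixed $E$, that restriction is specified by a $\rho$-frame. The possible tuples therefore have dimension at most
\[
d+\Bigl(n\rho-\frac{\rho(\rho-1)}2\Bigr)+\Bigl(n\rho-\frac{\rho(\rho+1)}2\Bigr)
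=d+2n\rho-\rho^2
<\frac{\rho(4n+d)}2\le r\sum_{j=1}^qw_j .
\]
By Lemma~\ref{lem:count}, almost surely none of them has $W_j\perp U_{2j}$ for all $j$.
\end{proof}

Taking $q=k/2-1$ proves Theorem~\ref{thm:even}(b), because an even-order response depends only on $X^\top X$.

We turn to Theorem~\ref{thm:odd}. For $s\le d$ we have
\begin{equation}
N(s)\ge\frac{sn}2,
\qquad
D-\frac{dn}2=\frac{d(n-d+3)}2-2\ge0 .
\label{eq:half}
\end{equation}
The first inequality holds because $s(n-2)\ge2\binom{s-2}{2}$ for $s\le n$, and both use $n\ge2$. So if $r\le n/2$ and $s\le d$, the conditions $rs\le N(s)$ and $rs\le D$ both hold. For $s>d$ they are identical. This proves the second sentence of (a).

Assume now that $rs>N(s)$. Then $s\ge2$, since $N(1)=n-1\ge r$. We show that almost surely no distinct $X,X'$ agree through order $2s$. Write $G=X^\top X$ and $G'=X'^\top X'$.

\paragraph{Case 1: $G=G'$.}
By Lemma~\ref{lem:reflect}, equation \eqref{eq:hide} has an admissible solution. By Lemma~\ref{lem:lines}(i), the tuples of lines involved have dimension at most $N(s)<rs$. Lemma~\ref{lem:count} excludes this almost surely.

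\paragraph{Case 2: $G\ne G'$ and $s\le d$.}
Here \eqref{eq:half} forces $r>n/2$. Lemma~\ref{lem:gram} with $q=2$ excludes this case.

\paragraph{Case 3: $G\ne G'$ and $s>d=1$.}
Now $m=1$ and $rs\ge D+1=n$. Write $X=x^\top$ and $X'=x'^\top$. For every $q\ge1$, the nonzero matrix $G^q-G'^q$ has range $\spn\{x,x'\}$. This nonzero space is orthogonal to the $rs$ columns of $U_2,U_4,\dots,U_{2s}$, which almost surely span $\R^n$. So this case is excluded as well.

\paragraph{Case 4: $G\ne G'$ and $s>d\ge2$.}
The matrices $G$ and $G'$ cannot have the same eigenspace for every positive number. After exchanging $X$ and $X'$ if necessary and scaling both by the same factor, we find a unit vector $v$ with $G'v=v$ and $Gv\ne v$. Since $G$ is positive semidefinite, $G^qv\ne v$ for all $q\ge1$.

Put $y=X'v$ and $p=X^\top y\in\range G$, and note that $X'^\top y=v$. Multiply the agreement equations on the left by $v^\top$ at even orders and by $y^\top$ at odd orders. This gives $b_j\perp U_j$ for $1\le j\le2s$, where
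\[
b_{2q}=G^qv-v,
\qquad
b_{2q+1}=G^qp-v .
\]
No $b_{2q}$ with $q\ge1$ vanishes. At most one $b_{2q+1}$ vanishes, since $G^qp=G^{q'}p=v$ with $q<q'$ would give $G^{q'-q}v=v$. So at least $2s-1$ of the $b_j$ span lines.

These lines depend only on $(G,p,v)$, which ranges over a set of dimension at most $(D+2)+(n-1)$. We have $rs\ge D+1$ and $r\le n-1$. Also $D\ge2n-1$, because $D$ increases with $d\le n$ and equals $2n-1$ at $d=2$. Therefore
\[
r(2s-1)\ge2D+2-r\ge D+n+2>(D+2)+(n-1).
\]
Lemma~\ref{lem:count}, applied to each of the finitely many sets of $2s-1$ orders, excludes this case almost surely.

\medskip
The four cases prove Theorem~\ref{thm:odd}(b). Injectivity of the first $2s$ orders implies $\pi_{2s+1}=0$, which completes (a).
\qed

\subsection{Maximum First-Separation Order}

\begin{proof}[Proof of Corollary~\ref{cor:max}]
Put $s_*=\lfloor D/r\rfloor$. Theorem~\ref{thm:odd}(a) gives $\pi_{2s_*+1}>0$. By part (b), the first $2s_*+2$ orders are almost surely injective, so $\pi_k=0$ for $k\ge2s_*+3$. For $d\ge8$,
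\[
D+1-(4n+d)=(d-4)n-\frac{d(d-1)}2-1\ge\frac{d(d-7)}2-1\ge0 .
\]
Hence $r(2s_*+2)\ge2(D+1)\ge8n+2d$, and Theorem~\ref{thm:even}(b) gives $\pi_{2s_*+2}=0$.

For the second claim, \eqref{eq:half} gives $d\le2D/n$, so
\[
rL\ge\sum_{i=1}^d(n-i-r+1)=D+2-d(r+1)\ge\Bigl(1-\frac{2(r+1)}n\Bigr)D .
\]
Theorem~\ref{thm:odd}(c) now applies.
\end{proof}

\subsection{Special Cases}
\label{app:special}

For $m=1$ we have $N(s)=n-1$ and $L=\lfloor(n-1)/r\rfloor$. So $\pi_{2s+1}$ equals one if $rs<n$ and zero otherwise. With a shared probe, no order above two is separating.

For $m=n=2$ and $r=1$ we have $N(3)=3$, so $\pi_7>0$, whereas a shared probe stops at order three. We claim that $\pi_7<1$. By Lemma~\ref{lem:gram}, almost surely any pair agreeing through order six has equal Gram matrices. If the pair is distinct, Lemma~\ref{lem:reflect} gives vectors $p_0,p_1,p_2$ on the lines $U_1^\perp,U_3^\perp,U_5^\perp$, and their pairwise inner products are positive. The sign of
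\[
(p_0^\top p_1)(p_1^\top p_2)(p_0^\top p_2)
\]
depends only on the three lines. It is negative when their directions are near $0^\circ$, $60^\circ$ and $120^\circ$, an event of positive probability. Thus $0<\pi_7<1$.

\section{Proof of the One-Sided and Two-Sided Bounds}
\label{app:sides}

\subsection{Arbitrary One-Sided Probes}

We prove Theorem~\ref{thm:sides}(a) by solving \eqref{eq:hide} for arbitrary probes. The construction in Appendix~\ref{app:sufficiency} relied on linear independence within each interval. Here we pass dependent constraints on to later eigenvectors and bound how many remain at the end.

Let $\cU_q=\range U_{2q+1}$ for $0\le q<s$. If $rs<n$, take $p\ne0$ orthogonal to every $\cU_q$ and $G=pp^\top$. Otherwise put
\[
b=\frac n{10},\qquad \chi=\frac{rs}{b}>1,\qquad \nu=\Bigl\lceil\frac d4\Bigr\rceil .
\]
The hypothesis gives $\chi\le d/(4\ln2d)$, and hence $\chi\ln\chi\le\nu$.

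\paragraph{Step 1: Remove directions that are probed too often.}
Let $Z\subseteq\R^n$ have the largest dimension among subspaces satisfying
\[
\sum_q\dim(\cU_q\cap Z)\ge\chi\dim Z .
\]
The zero space qualifies, and $\dim Z\le rs/\chi=b$. Let $\cH=Z^\perp$, and let $\cU_q^0$ be the orthogonal projection of $\cU_q$ onto $\cH$. For a subspace $S\subseteq\cH$,
\[
\dim(\cU_q^0\cap S)=\dim\bigl(\cU_q\cap(Z+S)\bigr)-\dim(\cU_q\cap Z).
\]
The maximality of $Z$ therefore gives
\begin{equation}
\sum_q\dim(\cU_q^0\cap S)\le\chi\dim S .
\label{eq:sparse}
\end{equation}
It suffices to find a frame in $\cH$ orthogonal to a constraint space \eqref{eq:Y} of the family $\cU^0$. Indeed, $p_q$ then lies in $\cH$ and is orthogonal to $\cU_q^0$, so it is orthogonal to $\cU_q$.

\paragraph{Step 2: Assign constraints to eigenvectors.}
For $i=1,\dots,\nu$ we construct a subspace $S_i$ and a family $\cU^i$ from $\cU^{i-1}$. Put $F^i_a=\sum_{q<a}\cU_q^{i-1}$ for $0\le a\le s$. Let $a_i$ be the least $a$ with $\dim F^i_a\ge b$, and let $a_i=s$ if there is none. Define
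\[
S_i=F^i_{a_i},
\qquad
\cU_q^i=
\begin{cases}
\cU_q^{i-1}\cap F^i_q,& q<a_i,\\
\cU_q^{i-1},& q\ge a_i .
\end{cases}
\]
Then $\dim S_i\le b+r$. Put $\ell_i=\sum_q\dim\cU_q^i$. For $q<a_i$, the dimension of the $q$th space drops by $\dim F^i_{q+1}-\dim F^i_q$. These differences telescope, so $\ell_i=\ell_{i-1}-\dim S_i$.

We claim that $\dim S_i\ge\ell_{i-1}/\chi$. If $\dim S_i\ge b$, this follows from $\ell_{i-1}\le rs=\chi b$. Otherwise $S_i$ contains every $\cU_q^{i-1}$, and the claim follows from \eqref{eq:sparse} because $\cU_q^{i-1}\subseteq\cU_q^0$. Consequently,
\begin{equation}
\ell_0-\sum_{i=1}^\nu\dim S_i=\ell_\nu\le rs\exp(-\nu/\chi)\le\frac{rs}{\chi}=b .
\label{eq:left}
\end{equation}

\paragraph{Step 3: Realize the assignment as a limit.}
Let $Y_i\subseteq\cH^{\nu-i+1}$ be the constraint space of $\cU^{i-1}$ formed with the parameters $(c_l,\lambda_l)_{l\ge i}$, and let $Y_{\nu+1}=\{0\}$. Its generators are $g_i(q,u)=(c_i\lambda_i^qu,\ g_{i+1}(q,u))$.

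Fix the parameters with $l>i$, and set $\lambda_i=\varepsilon$ and $c_i=\varepsilon^{1/2-a_i}$. We show that every vector of $S_i\oplus Y_{i+1}$ is a limit of vectors of $Y_i$ as $\varepsilon\to0$. Such limits form a linear space, so it is enough to treat generators.
\begin{itemize}
\item If $q<a_i$ and $u\in\cU_q^{i-1}$, then $\varepsilon^{a_i-q-1/2}g_i(q,u)\to(u,0)$.
\item If $q\ge a_i$ and $u\in\cU_q^i$, then $g_i(q,u)\to(0,g_{i+1}(q,u))$.
\item If $q<a_i$ and $u\in\cU_q^i$, write $u=\sum_{t<q}u_t$ with $u_t\in\cU_t^{i-1}$. The vector
\[
g_i(q,u)-\sum_{t<q}\varepsilon^{q-t}g_i(t,u_t)
\]
has first component zero and converges to $(0,g_{i+1}(q,u))$.
\end{itemize}
By downward induction on $i$, the parameters can be chosen so that each vector in a fixed basis of $S_i\oplus\dots\oplus S_\nu$ is arbitrarily close to $Y_i$.

Take $i=1$. Along a subsequence of these choices, $Y_1$ has constant dimension and converges to a subspace
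\[
Y_\infty\supseteq S_1\oplus\dots\oplus S_\nu,
\qquad
\dim Y_\infty\le\ell_0 .
\]

\paragraph{Step 4: Split the remaining constraints.}
Multiplying the $i$th component of $\cH^\nu$ by $\tau^i$, with $\tau>0$, amounts to replacing $c_i$ by $\tau^ic_i$. So this map preserves the closed set of limits of constraint spaces of dimension $\dim Y_\infty$.

Let $S_i'$ consist of the $i$th components of those vectors of $Y_\infty$ whose later components vanish. Choose a basis of $Y_\infty$ in block echelon form with respect to the last nonzero component. Rescaling its vectors shows that the image of $Y_\infty$ converges to $S_1'\oplus\dots\oplus S_\nu'$ as $\tau\to\infty$. This direct sum is therefore a limit of constraint spaces of its own dimension. Since $S_i'\supseteq S_i$ for every $i$, inequality \eqref{eq:left} gives
\[
\dim S_i'\le\dim S_i+b\le\kappa:=2b+r .
\]

\paragraph{Step 5: Choose a stable frame.}
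Suppose that $z_1,\dots,z_{j-1}$ have been chosen, and let $K$ be their span. The orthogonal complement $C$ of $S_j'+K$ in $\cH$ satisfies
\[
\dim C\ge n-b-\kappa-(\nu-1)>\frac{3n}4-b-\kappa\ge\kappa ,
\]
where the last inequality is equivalent to $r\le n/8$. Since $C\cap K=\{0\}$, each space $C\cap(S_i'+K)$ has dimension at most $\kappa$ and is a proper subspace of $C$. Choose a unit vector $z_j\in C$ outside all these subspaces with $i>j$.

The resulting frame satisfies the hypothesis of Lemma~\ref{lem:stable} for $S_1',\dots,S_\nu'$. By Step 4, some constraint space of $\cU^0$ is orthogonal to a frame. This solves \eqref{eq:hide}, and Lemma~\ref{lem:reflect} gives two distinct matrices that agree through order $2s$.
\qed

\subsection{Transposed Views}

We prove Theorem~\ref{thm:sides}(b) for all $r\ge1$. The statement is symmetric under transposition, so assume $d=n\le m$. Suppose that $X$ and $X'$ have the same responses on both sides through order $2s$.

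Since $r(s+1)\ge5n$, Lemma~\ref{lem:gram} shows that almost surely they have a common Gram matrix $G$. The transposed odd responses then give
\[
G^q(X-X')^\top V_{2q+1}=0,\qquad 0\le q<s .
\]
The columns of $(X-X')^\top$ lie in $\range G$, on which $G$ is invertible. Hence $(X-X')^\top V_{2q+1}=0$ for $0\le q<s$. These $rs\ge m$ probe columns almost surely span $\R^m$, so $X=X'$.

If $2rs<d$, choose $p\ne0$ orthogonal to $U_1,\dots,U_{2s}$ and $y\ne0$ orthogonal to $V_1,\dots,V_{2s}$. All recorded responses of $yp^\top$ vanish, as do those of the zero matrix.
\qed

\section{Proof of the Margin Theorem}
\label{app:margin}

If \eqref{eq:shared} fails, the maximum is zero by Theorem~\ref{thm:shared}. Assume that it holds. We use the symmetric lift and the orthonormal chain of \citet{dsprobe}, and choose the weights along the chain optimally. Put
\[
B_X=\begin{bmatrix}0&X\\X^\top&0\end{bmatrix},
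\qquad
\bar U=\begin{bmatrix}0\\U\end{bmatrix}.
\]
Then $\|B_X\|=\|X\|$, and $B_X^j\bar U$ is $\Phi_j(X;U)$ padded with a zero block.

\paragraph{Step 1: Upper bound.}
The Chebyshev polynomial $T_k$ is bounded by one in absolute value on $[-1,1]$, and $x^k-2^{1-k}T_k(x)$ has degree less than $k$. Agreement through order $k-1$ therefore gives
\[
(B_X^k-B_{X'}^k)\bar U=2^{1-k}\bigl(T_k(B_X)-T_k(B_{X'})\bigr)\bar U .
\]
The right side has norm at most $2^{2-k}$.

\paragraph{Step 2: An extremal pair.}
Fix a unit vector $u\in\range U$ and let $\zeta_0=(0,u)$. By \eqref{eq:shared}, we can extend it to orthonormal vectors $\zeta_0,\dots,\zeta_k$, with $\zeta_j\in\R^m\oplus\{0\}$ for odd $j$ and $\zeta_j\in\{0\}\oplus\ker U^\top$ for even $j\ge2$. Define
\[
B_\pm=\sum_{j=1}^k\beta_j\bigl(\zeta_j\zeta_{j-1}^\top+\zeta_{j-1}\zeta_j^\top\bigr),
\qquad
\beta_1=\tfrac1{\sqrt2},\quad
\beta_j=\tfrac12\ \ (1<j<k),\quad
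\beta_k=\pm\tfrac1{\sqrt2}.
\]
These are the lifts of two matrices $X_\pm$. In the chain basis, $B_+$ is nonnegative and fixes the positive vector $(\frac1{\sqrt2},1,\dots,1,\frac1{\sqrt2})$. So $\|B_+\|=1$ by the Perron--Frobenius theorem. Changing the sign of $\zeta_k$ shows that $\|B_-\|=1$.

For $j\ge1$ we have $B_\pm^j\bar U=B_\pm^j\zeta_0\,u^\top U$. A walk of length less than $k$ from $\zeta_0$ does not use the last edge of the chain, so $X_+$ and $X_-$ agree through order $k-1$. Exactly one walk of length $k$ uses that edge, and therefore
\[
(B_+^k-B_-^k)\bar U=2\cdot\tfrac12\cdot2^{-(k-2)}\,\zeta_k\,u^\top U .
\]
Since $\|u^\top U\|=1$, this matrix has norm $2^{2-k}$.
\qed

\end{document}
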